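\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{\bf An elementary proof of the compound-system test for\\
strictly variation bounding Hankel operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ashani and Grussler showed that the Hankel operator of a
single-input single-output discrete-time linear system of order $n$ is
strictly $(k-1)$-variation bounding, $1\le k\le n$, if and only if $k$
explicit compound systems are strictly externally positive. The known
proof depends on an expansion of Hankel minors whose negative terms are
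removed by the Littlewood--Richardson rule. We give a short,
self-contained proof in which no negative terms occur. It combines a
telescoping identity for Vandermonde determinants with the three-term
Pl\"ucker relation.
\end{abstract}

\section{INTRODUCTION}

Systems that preserve the nonnegativity of signals admit particularly
simple methods of analysis and design \cite{RV}. Counting sign changes
refines this property, and total positivity theory \cite{Karlin}
translates such counts into conditions on minors. For linear
time-invariant systems, these conditions can often be restated as the
external positivity of auxiliary \emph{compound systems}. This was done
for variation diminishing Hankel and Toeplitz operators in \cite{GS},
and for variation bounding observability operators in \cite{GRT}.

Recently, Liu, Ashani and Grussler \cite[Theorem~1]{LAG} obtained such a
test for strictly variation bounding Hankel operators. Their proof
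imports three results: the classical link between variation and minors
\cite{Karlin}, a criterion of Pe\~na for matrices with $k$ columns
\cite{Pena}, and a theorem of Grussler and Damm \cite{GD} by which the
first $k$ rows of the Hankel matrix decide the signs of all its
$k$-minors. The third result carries the difficulty. Its proof expands a
minor by means of Kostka numbers, collects terms of opposite signs, and
identifies the resulting alternating sums as Littlewood--Richardson
coefficients.

The objective of this note is to prove the full theorem of \cite{LAG}
without analyzing this cancellation. The idea is to use Pe\~na's
criterion a second time, starting from the \emph{last} rows of a
submatrix to which $k-1$ widely spaced rows have been appended. Each
minor that must then be tested consists of one run of consecutive rows
and some remote rows. Such a minor telescopes into a sum whose terms all
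have the same sign. No tableaux or Schur polynomial theory are needed.
The two classical results are proved as well, so that only textbook
properties of determinants are taken for granted.

Section~\ref{sec:prelim} collects the definitions and classical results.
The new argument is in Section~\ref{sec:main}. It is traced on an
example in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Notations}

We write $(k:l)=\{k,\dots,l\}$ and number rows and columns from $0$.
Finite index sets are identified with strictly increasing tuples, and
$\delta_r:=(0,\dots,r-1)$, with $\delta_0$ empty. For tuples $I,T$ and
an integer $t$, $(I,T)$ is their concatenation and $t+I$ results from
adding $t$ to every entry of $I$.

The submatrix of $X$ with rows $I$ and columns $J$ is $X_{I,J}$, or
$X_I$ if all columns are kept. The determinant is denoted by $|X|$. The
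\emph{compound matrix} $X_{[r]}$ lists the $r$-minors of $X$ in
lexicographic order. It obeys the Cauchy--Binet formula
$(XY)_{[r]}=X_{[r]}Y_{[r]}$.

\subsection{Variation bounding maps}

For a real sequence $u$, let $S^-(u)$ be the number of sign changes
after deleting its zeros. Let $S^+(u)$ be the largest number obtainable
by assigning signs to the zeros. We say that $y$ \emph{alternates} on
$i_0<\dots<i_k$ if the numbers $(-1)^\mu y_{i_\mu}$ are all nonnegative
or all nonpositive. Thus, $S^+(y)\ge k$ if and only if $y$ alternates on
some $k+1$ indices.

\begin{defn}
A real, possibly infinite matrix $X$ is
\begin{enumerate}
\item \emph{strictly $(k-1)$-variation bounding} if $S^+(Xu)\le k-1$
for all inputs $u\neq0$ with $S^-(u)\le k-1$;
\item \emph{strictly $k$-sign consistent} if its $k$-minors are all
positive or all negative.
\end{enumerate}
\end{defn}

The inputs may be any class of sequences that contains the finitely
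supported ones and on which the series defining $Xu$ converge.

\subsection{Total Positivity Theory}

The first result is classical; cf.\ \cite[Theorem~5.1.1]{Karlin}. We
prove it in the form needed here.

\begin{prop}\label{prop:var}
A symmetric matrix $X=(x_{ij})_{i,j\ge0}$ is strictly $(k-1)$-variation
bounding if and only if it is strictly $k$-sign consistent.
\end{prop}

\begin{proof}
\emph{Only if.} Let $I,J$ be sets of $k$ indices, and let $I'$ result
from $I$ by replacing some $i\in I$ with $i+1\notin I$. Suppose that
$|X_{I,J}|\,|X_{I',J}|\le0$. Then $(1-\theta)X_{I,J}+\theta X_{I',J}$ is
singular for some $\theta\in[0,1]$. A null vector, extended by zeros
outside $J$, is an input $u\ne0$ with $S^-(u)\le k-1$. Its output $y$
vanishes on $I\setminus\{i\}$ and satisfies $y_iy_{i+1}\le0$. Hence, $y$
alternates on $I\cup\{i+1\}$, a contradiction. Every $I$ is reached from
$\delta_k$ by such replacements, so $|X_{I,J}|$ has a strict sign that
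is independent of $I$. By symmetry, it is also independent of $J$.

\emph{If.} Let $u\neq0$ and $S^-(u)\le k-1$. Write $u=Wz$, where
$0\ne z\in\mathbb R^k$ and $W$ has $k$ nonzero, nonnegative columns, the
support of each preceding that of the next. If $u$ has fewer than $k$
nonzero entries, unit vectors will do. Otherwise, cut the support of $u$
into $k$ successive groups of constant sign, and take the absolute
values of $u$ on each group. Only the last column can have infinite
support, and its tail is then that of $\pm u$. So $Z:=XW$ is well
defined. By multilinearity, each $k$-minor of $Z$ is a nontrivial
nonnegative combination of $k$-minors of $X$. Thus, $Z$ is strictly
$k$-sign consistent. If $y=Xu=Zz$ alternated on $I=(i_0,\dots,i_k)$,
then
\[
0=\bigl|\begin{bmatrix}y_I&Z_I\end{bmatrix}\bigr|
 =\sum_{\mu=0}^k(-1)^\mu y_{i_\mu}\,|Z_{I\setminus\{i_\mu\}}|
\]
would be a sum of terms of one sign. This forces $y_I=0$ and hence
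$z=0$, a contradiction.
\end{proof}

The second result is the strict case of Pe\~na's criterion
\cite[Theorem~2.2]{Pena}. The induction below is of the type introduced
by Fekete \cite{Fekete}.

\begin{prop}\label{prop:pena}
Let $X$ have $k$ columns and at least $k$, possibly infinitely many,
rows, and let $\varepsilon\in\{-1,1\}$. Suppose that
$\varepsilon|X_I|>0$ whenever $I$ consists of the first $k-r$ rows and
$r$ consecutive rows among the remaining ones, $r\in(1:k)$. Then
$\varepsilon|X_I|>0$ for every set $I$ of $k$ rows. For finite $X$, the
same holds with ``last'' in place of ``first''.
\end{prop}

\begin{proof}
Call $I$ \emph{bad} if $\varepsilon|X_I|\le0$. For a bad $I$, let $p$ be
the smallest index missing from $I$. By assumption, $p<k$ and the
elements of $I$ above $p$ are not consecutive. Let $i$ and $j$ be the
smallest and largest of them, and pick $q\notin I$ with $p<i<q<j$. Among
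all bad sets, choose $I$ with $p$ maximal and then with $j-i$ minimal.

Put $K=I\setminus\{i,j\}$ and
$\Delta_{\alpha\beta}=\varepsilon|X_{K\cup\{\alpha,\beta\}}|$. The
three-term Pl\"ucker relation reads
\begin{equation}\label{eq:pl}
\Delta_{pq}\Delta_{ij}=\Delta_{pi}\Delta_{qj}+\Delta_{pj}\Delta_{iq}.
\end{equation}
The three sets in \eqref{eq:pl} that contain $p$ have a larger first
missing index than $I$. The sets $K\cup\{q,j\}$ and $K\cup\{i,q\}$ have
the same one, but their elements above $p$ span a shorter interval. So
none of these five sets is bad, and \eqref{eq:pl} gives $\Delta_{ij}>0$,
a contradiction. The last claim follows by reversing the rows, which
multiplies all $k$-minors by the same sign.
\end{proof}

\subsection{System Operators}

Consider the system $(A,b,c)$ given by
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),
\end{equation}
with $A\in\mathbb R^{n\times n}$ and $b,c^\top\in\mathbb R^n$. Its
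impulse response is $g(t)=cA^{t-1}b$, $t\ge1$, and it is \emph{strictly
externally positive} if $g(t)>0$ for all $t\ge1$. Its \emph{Hankel
operator}
\[
(\mathcal H_gu)(t)=\sum_{\tau\ge1}g(t+\tau)u(-\tau),\qquad t\ge0,
\]
is identified with the symmetric matrix $H=(g(i+j+1))_{i,j\ge0}$. For
$I,J\in\mathbb Z_{\ge0}^k$, not necessarily increasing, we abbreviate
\[
[I\mid J]:=\det\bigl(g(i_\mu+j_\nu+1)\bigr)_{\mu,\nu=1}^k=[J\mid I].
\]

Let $\mathcal C^r$ have the columns $b,Ab,\dots,A^{r-1}b$, and let
$\mathcal O^k$ have the rows $c,cA,\dots,cA^{k-1}$. For
$1\le r\le k\le n$, Laplace expansion along the first $k-r$ columns
gives
\[
\begin{bmatrix}\mathcal C^{k-r}&Z\end{bmatrix}_{[k]}=F_rZ_{[r]}
\qquad\text{for all }Z\in\mathbb R^{n\times r}.
\]
Here $F_k$ is the identity. For $r<k$, the entry of $F_r$ indexed by a
$k$-set $I$ and an $r$-set $J$ is zero unless $J\subset I$. In that
case, it is $(-1)^\sigma|(\mathcal C^{k-r})_{I\setminus J}|$, where
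$\sigma$ is $1+\dots+(k-r)$ plus the sum of the positions, counted from
$1$, that the elements of $I\setminus J$ occupy in $I$. With
$\varepsilon:=\operatorname{sign}[\delta_k\mid\delta_k]$, the
\emph{generalized compound systems} of \cite{LAG} are
\begin{equation}\label{eq:comp}
\Bigl(A_{[r]},\ A_{[r]}^{k-r}\,\mathcal C^r_{[r]},\
\varepsilon\,\mathcal O^k_{[k]}F_r\Bigr),\qquad r\in(1:k).
\end{equation}
As in \cite{LAG}, the Cauchy--Binet formula shows that the impulse
response of the $r$-th system at time $t\ge1$ is
\begin{equation}\label{eq:imp}
\varepsilon\,\mathcal O^k_{[k]}F_r\,(A^s\mathcal C^r)_{[r]}
=\varepsilon\,\bigl|\mathcal O^k
 \begin{bmatrix}\mathcal C^{k-r}&A^s\mathcal C^r\end{bmatrix}\bigr|
=\varepsilon\,[\delta_{k-r},\,s+\delta_r\mid\delta_k],
\qquad s=k-r+t-1.
\end{equation}

\section{Main Results}\label{sec:main}

The minors in \eqref{eq:imp} are those that Proposition~\ref{prop:pena}
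requires for the first $k$ columns of $H$. To reach other columns, we
trade the gaps between the columns for shifts of the rows, treating one
run of consecutive rows as a block.

\begin{lem}\label{lem:shift}
Let $J\in\mathbb Z_{\ge0}^k$ be strictly increasing and $r\in(1:k)$.
There is a finite, nonempty list of pairs $(J',M)$, repetitions allowed,
with $J'\in\mathbb Z_{\ge0}^r$ strictly increasing and
$M\in\mathbb Z_{\ge0}^{k-r}$, such that
\begin{equation}\label{eq:shift}
[\,t+\delta_r,\ T\mid J\,]=\sum_{(J',M)}[\,t+J',\ T+M\mid\delta_k\,]
\end{equation}
for all $t\in\mathbb Z_{\ge0}$ and $T\in\mathbb Z_{\ge0}^{k-r}$. The
list depends only on $J$ and $r$.
\end{lem}

\begin{proof}
Let $V_J(x_1,\dots,x_k):=\det(x_\mu^{j_\nu})_{\mu,\nu=1}^k$, and define
a linear functional on $\mathbb R[x_1,\dots,x_k]$ by
\[
L(x^I):=g(i_1+1)\cdots g(i_k+1),\qquad x^I:=x_1^{i_1}\cdots x_k^{i_k}.
\]
Then $L$ is invariant under permutations of the variables, and the
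Leibniz formula gives $[I\mid J]=L(x^IV_J)$.

\emph{Telescoping.} For $k\ge2$, set $x_k=1$ in $V_J$ and subtract from
each column but the last its right neighbor. The last row becomes
$(0,\dots,0,1)$, and for $\mu,\nu<k$ the entries become
\[
x_\mu^{j_\nu}-x_\mu^{j_{\nu+1}}
=(1-x_\mu)\sum_{j_\nu\le j<j_{\nu+1}}x_\mu^{j}.
\]
Expanding by multilinearity and restoring $x_k$ by homogeneity, we get
\begin{equation}\label{eq:branch}
V_J=\prod_{\mu<k}(x_k-x_\mu)
\sum_{j_1\le j_1'<j_2\le\dots\le j'_{k-1}<j_k}
V_{J'}(x_1,\dots,x_{k-1})\,x_k^{m},
\end{equation}
where $m=j_1+\sum_{\nu<k}(j_{\nu+1}-1-j'_\nu)\ge0$. Write
$\xi=(x_1,\dots,x_r)$ and $\eta=(x_{r+1},\dots,x_k)$. Applying
\eqref{eq:branch} $k-r$ times produces a list as in the statement with
\[
V_J=P\sum_{(J',M)}V_{J'}(\xi)\,\eta^M,\qquad
P:=\prod_{\nu>r}\ \prod_{\mu<\nu}(x_\nu-x_\mu).
\]
The polynomial $P$ is symmetric in $\xi$, and
$P\,V_{\delta_r}(\xi)=V_{\delta_k}$ by Vandermonde's formula.

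\emph{Exchange.} If a polynomial $Q$ is symmetric in $\xi$, then
\[
L\bigl(Q\,\xi^{\delta_r}V_{J'}(\xi)\bigr)
=\tfrac1{r!}\,L\bigl(Q\,V_{\delta_r}(\xi)V_{J'}(\xi)\bigr)
=L\bigl(Q\,\xi^{J'}V_{\delta_r}(\xi)\bigr).
\]
Indeed, expand either determinant in the middle and relabel the
variables in each of its $r!$ terms. Taking
$Q=P\,(x_1\cdots x_r)^t\eta^{T+M}$ yields
\[
L\bigl(\xi^{t+\delta_r}\eta^TV_J\bigr)
=\sum_{(J',M)}L\bigl(\xi^{t+J'}\eta^{T+M}V_{\delta_k}\bigr),
\]
which is \eqref{eq:shift}.
\end{proof}

Identity \eqref{eq:branch} is the determinantal form of the well-known
branching rule for Schur polynomials \cite[Sec.~I.5]{Mac}. For $r=1$,
\eqref{eq:shift} is the expansion from which \cite{GD} starts.

\begin{ex}
For $k=3$, $r=2$ and $J=(0,1,4)$, \eqref{eq:shift} reads
\[
[t,t+1,T\mid J]=[t,t+1,T+2\mid\delta_3]+[t,t+2,T+1\mid\delta_3]
+[t,t+3,T\mid\delta_3].
\]
If $T=t+2$, the rows of the last term are out of order. If $T>t+3$, all
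three terms are minors of $H$ with their rows in increasing order.
\end{ex}

We can now prove the characterization of Liu, Ashani and Grussler.

\begin{thm}[{\cite[Theorem~1]{LAG}}]\label{thm:main}
Let $(A,b,c)$ in \eqref{eq:sys} have impulse response $g$, and let
$1\le k\le n$. The following are equivalent:
\begin{enumerate}
\item $\mathcal H_g$ is strictly $(k-1)$-variation bounding.
\item $\mathcal H_g$ is strictly $k$-sign consistent.
\item The $k$ systems in \eqref{eq:comp} are strictly externally
positive.
\end{enumerate}
\end{thm}

\begin{proof}
Items 1 and 2 are equivalent by Proposition~\ref{prop:var}, and item 2
implies item 3 by \eqref{eq:imp}. Assume item 3, so that
$\varepsilon\neq0$. By \eqref{eq:imp}, Proposition~\ref{prop:pena}
applies to the first $k$ columns of $H$ and gives
\begin{equation}\label{eq:first}
\varepsilon\,[K\mid\delta_k]>0
\qquad\text{for all strictly increasing }K\in\mathbb Z_{\ge0}^k.
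\end{equation}

Fix strictly increasing $I,J\in\mathbb Z_{\ge0}^k$. Choose an integer
$N$ larger than all entries of $I$ and of the finitely many pairs
$(J',M)$ that Lemma~\ref{lem:shift} provides for $J$ and $r\in(1:k)$.
Let $X$ be the submatrix of $H$ with the columns $J$ and the rows
\[
0,\,1,\,\dots,\,N,\quad 2N,\,3N,\,\dots,\,kN.
\]
We apply Proposition~\ref{prop:pena} to $X$ in its version for the last
rows. Each row set to be tested consists of a block of consecutive rows
of $X$ and at most $k-1$ last rows of $X$. Exactly $k-1$ rows of $X$
have an index above $N$. So, in the numbering of $H$, the set has the
form $(t+\delta_r,T)$ for some $r\ge1$ and $t\le N$, where $T$ is a
possibly empty, strictly increasing tuple from $\{2N,\dots,kN\}$.

Consider the expansion \eqref{eq:shift} of this minor. The entries of
$t+J'$ increase strictly and stay below $2N$. Those of $T+M$ are at
least $2N$, and they increase strictly because the entries of $T$ are at
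least $N$ apart while those of $M$ lie in $(0:N-1)$. Hence, every tuple
$(t+J',T+M)$ is strictly increasing, and \eqref{eq:first} gives
\[
\varepsilon\,[\,t+\delta_r,\ T\mid J\,]
=\sum_{(J',M)}\varepsilon\,[\,t+J',\ T+M\mid\delta_k\,]>0.
\]
By Proposition~\ref{prop:pena}, all $k$-minors of $X$ have the strict
sign $\varepsilon$. Since $[I\mid J]$ is one of them, item 2 follows.
\end{proof}

\section{EXAMPLE}\label{sec:ex}

To see the remote rows at work, let $k=2$ and $J=(0,4)$, and assume
\eqref{eq:first}. Lemma~\ref{lem:shift} gives
\[
[t,t+1\mid J]=[t,t+4\mid\delta_2],\qquad
[t,T\mid J]=\sum_{j=0}^3[t+j,\,T+3-j\mid\delta_2].
\]
Expanding $[0,2\mid J]$ directly produces the term $[3,2\mid\delta_2]$,
which has the wrong sign. In this small case the cancellation is easy to
spot, but for general $k$ it is the step that \cite{GD} settles by the
Littlewood--Richardson rule. Our proof instead appends a remote row,
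say row $6$, and uses \eqref{eq:pl} in the form
\[
[1,6\mid J]\,[0,2\mid J]
=[0,1\mid J]\,[2,6\mid J]+[0,6\mid J]\,[1,2\mid J].
\]
The five other minors expand into terms with increasing rows only. They
therefore have the sign $\varepsilon$, and so does $[0,2\mid J]$.

\section{CONCLUSION}\label{sec:conc}

We have proved the compound-system test of \cite{LAG} for strictly
variation bounding Hankel operators by one telescoping identity and two
applications of Pe\~na's criterion. As in \cite{LAG}, neither stability
nor minimality of the realization is assumed. The argument uses
strictness and the infinite supply of rows, both of which belong to the
setting of Theorem~\ref{thm:main}. It does not give the further results
of \cite{GD} on finite Hankel matrices or their formula for an arbitrary
minor.

\end{document}
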